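# Convex Inversion: A Converse for Strongly Convex Algebraic Functions on Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Suppose that polynomial equations $f(x,y)=0$ determine $x$ as a function of $y\in R^m$, and that one component $h(y)$ of the solution is convex. We ask whether the equations can be rewritten so that this convexity is evident from their form.

Warburton and Ziemba [13], building on Gale and Nikaidô [5], proved that the solution is convex when $f$ is quasiconcave and $J_xf$ is a P matrix of Leontief type on a rectangle. Related combinations of convexity and monotonicity underlie convex formulations of nonlinear control problems [7, 12] and input-convex neural networks [1]. These conditions are only sufficient. The equation $x-h(y)=0$ satisfies them trivially, so a useful converse must draw its equations from a fixed list.

We prove such a converse. On a compact convex set, every smooth algebraic function with positive definite Hessian is exactly a component of the solution of a concave Leontief system. The system uses one fixed nonlinearity, a truncated cube of the difference of two unknowns. Theorem 2 determines all the functions obtainable when no truncation is active. Squares cannot replace cubes, even locally and even if the Leontief structure is abandoned.

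The closest earlier results concern conic programs. Helton and Nie [6] represented smooth, positively curved semialgebraic convex bodies by semidefinite constraints. Scheiderer [11] showed that second-order cones suffice. Those representations are neither square systems nor of Leontief type. In Section 3 we sharpen Scheiderer's theorem to constraints in two variables, and give applications to dynamic programming and approximation.

Define
$$\sigma(s)=0\quad(s\le0),\qquad \sigma(s)=s^3/3\quad(0\le s\le1),\qquad \sigma(s)=s-2/3\quad(s\ge1).$$
Consider systems $x=F(x,y)$, $x\in R^N$, in which each equation has one of the forms
$$x_i=\ell_i(y),\tag{1a}$$
$$x_i=c_i+\sum_jp_{ij}x_j,\tag{1b}$$
$$x_i=x_k+\tau_i\,\sigma\{(x_j-x_k)/\tau_i\}.\tag{1c}$$
Here $\ell_i$ is affine, $p_{ij}\ge0$, $\sum_jp_{ij}=1$ and $\tau_i>0$. In (1c), $j$ and $k$ depend on $i$. We call this a *cubic Leontief system* if there are weights $v_i>0$ such that
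$$v_i>\sum_jp_{ij}v_j\ \text{ in (1b)},\qquad v_i>\max(v_j,v_k)\ \text{ in (1c)}.\tag{2}$$

The map $F$ is convex and $C^1$, and $J_xF$ is nonnegative with row sums at most one. By (2), $F(\cdot,y)$ is a contraction in the norm $\max_i|x_i|/v_i$. Hence $I-J_xF$ is a P matrix of Leontief type, and $x-F(x,y)$ satisfies the hypotheses of [13, Theorem 3] on all of $R^N\times R^m$. The solution $x(y)$ exists for every $y$ and is unique and convex. We call $x_1(y)$ the *output*.

The system is *interior* on $B$ if $0<x_j(y)-x_k(y)<\tau_i$ in every equation (1c) for all $y\in B$. It is *acyclic* if the unknowns can be ordered so that each right side involves only earlier ones. An acyclic system always admits weights.

A function is *algebraic on $B$* if it extends to an analytic semialgebraic (Nash) function near $B$. This includes the components of any continuous solution of polynomial equations with $J_xf$ nonsingular near $B$. A function is *strongly convex on $B$* if its Hessian is positive definite at each point of $B$. A prime on a vector denotes transposition.

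## 2. GLOBAL REPRESENTATION

We first treat polynomials. Let $K\subset R^m$ be compact and let $\Delta\subset R^m$. A *derivation* is a finite list of polynomials, each of which is

(a) an affine function with gradient in $\Delta$; or

(b) a constant plus a convex combination of earlier members; or

(c) $g_0+b(g_1-g_0)^3$, where $g_0,g_1$ are earlier members, $b>0$, and on $K$ we have $g_1>g_0$ and $3b(g_1-g_0)^2<1$.

Let $\mathcal A(K,\Delta)$ be the set of polynomials occurring in derivations. It is convex, and $c\mathcal A(K,\Delta)=\mathcal A(K,c\Delta)$ for $c>0$. Putting $b=1/(3\tau_i^2)$ turns a derivation into an acyclic system that is interior on $K$.

The next lemma permits substitutions that need not be monotone.

**LEMMA 1.** *Let $\Psi\in\mathcal A(K_1,\Delta_1)$, and let $u$ be a polynomial map with $u(K)\subset K_1$. Let $t$ be a polynomial such that $t+\alpha'u\in\mathcal A(K,\Delta)$ for all $\alpha\in\Delta_1$. Then $t+\Psi(u)\in\mathcal A(K,\Delta)$.*

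*Proof.* Replace each member $g$ of a derivation of $\Psi$ by $t+g(u)$. Members of type (a) are carried into $\mathcal A(K,\Delta)$ by hypothesis. Steps (b) and (c) are preserved.

Write $Q=Q_m=[-1,1]^m$ and $q(y)=\sum y_i^2$. The set $\mathcal C_m=\mathcal A(Q,R^m)$ is a convex cone containing all affine functions. If $\ell$ is linear and $c>\max_Q|\ell|$, it contains $(c\pm\ell)^3$. It therefore contains $3c\ell^2\pm\ell^3$, and hence $\ell^2$ and every positive semidefinite quadratic form.

Fix a bounded open cube $\Delta_0$, centered at the origin, so large that $2q$ belongs to $\mathcal A_0=\mathcal A(Q,\Delta_0)$. For a polynomial $P$ put
$$\kappa(P)=\inf\{M>0: q+P/M\in\mathcal A_0\},\qquad \|P\|=\max\{\kappa(P),\kappa(-P)\}.$$
Since $\mathcal A_0$ is convex and contains $q$, the function $\kappa$ is sublinear, with values in $[0,\infty]$. It is finite at $-q$ and at affine functions.

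Let $\Psi\in\mathcal C_r$, and let $u$ be a polynomial map with $u(Q)\subset Q_r$. Then
$$\kappa\{\Psi(u)\}\le C_\Psi\max_j\|u_j\|.\tag{3}$$
To see this, let $C_\Psi>0$ bound the $\ell_1$ norms of the gradients of the members of type (a) in a derivation of $\Psi$. For $M$ exceeding the right side of (3), apply Lemma 1 to $\Psi/M$ with $t=q$.

Taking $u(y)=y$ shows that $\kappa(P)<\infty$ iff $cq+P\in\mathcal C_m$ for some $c>0$. Consequently, if $P$ is a polynomial in $r$ variables with $\|P\|<\infty$, then (3) gives
$$\|P(u)\|\le C_P\Big\{\max_j\|u_j\|+\kappa\Big(-\sum_ju_j^2\Big)\Big\}.\tag{4}$$

**LEMMA 2.** *$\|P\|<\infty$ for every polynomial $P$, in any number of variables.*

*Proof.* Powers of linear forms span the homogeneous polynomials of each degree. The members of $\mathcal C_m$ listed above therefore settle all degrees up to three.

Next let $m=1$. We have $\kappa(y^4)<\infty$ by (3), because $y^4=(y^2)^2$. For the opposite sign use the identity
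$$\Big(y-\frac{y^3}{6}\Big)^2+\frac{(2-y^2)^3}{36}=\frac29+\frac23y^2-\frac16y^4 .$$
Its left side is $\Psi(y-y^3/6,\,y^2)$, where $\Psi(s)=s_1^2+(2-s_2)^3/36$ belongs to $\mathcal C_2$. Thus (3) gives $\kappa(-y^4)<\infty$.

For $d\ge5$, write $y^d=u_1u_2u_3$ with monomials $u_j$ of degree at most $\lceil d/3\rceil<d/2$. By induction on $d$, all the $u_j$ and $u_j^2$ have finite norm. Applying (4) to $s_1s_2s_3$ gives $\|y^d\|<\infty$.

For general $m$, (4) now gives $\|\ell^d\|<\infty$ for each linear form with $|\ell|\le1$ on $Q$. This completes the proof.

We need a bound that does not depend on the degree.

**LEMMA 3.** *There are $\rho\ge2$, an integer $\nu\ge2$ and $\delta>0$, depending only on $m$, with the following property. Let $|\cdot|_\nu$ denote the norm of $C^\nu(\rho Q)$. If $P$ is a polynomial with $|P|_\nu<\delta$, then $q+P\in\mathcal A_0$. If $P$ has degree at most $d$, where $d\ge1$, the derivation may be taken of length $O(d^m)$.*

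*Proof.* By Lemma 2, we can choose $\rho\ge2$ so large that
$$\Psi(s)=s_1^2+s_2^2+7s_3^2-8s_1^2s_3^2/\rho^2$$
belongs to $\mathcal C_3$. Let $t$ be one of the coordinates $y_i$. Write $t=\rho\cos\phi$, and introduce the polynomials
$$T_n(t)=\cos n\phi,\qquad V_n(t)=\frac{\sin n\phi}{2\sin\phi}.$$
They are bounded by one for $|t|\le1$ and satisfy $T_n^2+4(1-t^2/\rho^2)V_n^2=1$. It follows that
$$-T_n^2-V_n^2=\Psi(t,T_n,V_n)-t^2-2.$$

Let $M_n$ be the largest of $1$ and the numbers $\|T_j\|,\|V_j\|$ with $j\le n$. Below, $C$ denotes constants depending only on $m$. The last identity and (3) give
$$\kappa(-T_n^2-V_n^2)\le CM_n.\tag{5}$$
The addition formulas
$$T_{a+b}=T_aT_b-4(1-t^2/\rho^2)V_aV_b,\qquad V_{a+b}=V_aT_b+T_aV_b$$
express the left sides as fixed polynomials in $(t,T_a,V_a,T_b,V_b)$. By (4) and (5), $M_{2n}\le CM_n$. Hence $M_n\le C(1+n)^\beta$ for some $\beta$.

For a multi-index $\alpha$, put $T_\alpha(y)=\prod_iT_{\alpha_i}(y_i)$. Apply (4) to $s_1\cdots s_m$, and use $2T_n^2=1+T_{2n}$. This yields
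$$\|T_\alpha\|\le C(1+|\alpha|)^\beta .$$

Expand $P=\sum a_\alpha T_\alpha$. The $a_\alpha$ are the cosine coefficients of $P(\rho\cos\phi_1,\dots,\rho\cos\phi_m)$. Integration by parts gives $|a_\alpha|\le C_\nu(1+|\alpha|)^{-\nu}|P|_\nu$. Fixing $\nu>\beta+m$, we obtain
$$\|P\|\le\sum|a_\alpha|\,\|T_\alpha\|\le C|P|_\nu ,$$
which proves the first assertion.

Each use of (3) or (4) above involves one of finitely many fixed polynomials. It therefore appends a bounded number of members to the derivation already built. There are $O(d^m)$ such uses for $|\alpha|\le d$, and one further convex combination gives $q+P$.

The next lemma brings a strongly convex function within reach of Lemma 3. The function is arbitrary away from $K$, although it must be approximated on all of $\rho Q$. This is possible because the exponent in (c) is odd.

**LEMMA 4.** *Let $K\subset Q$ be compact and convex. Let $\Delta$ be an open convex set containing $\varepsilon\Delta_0$, where $\varepsilon>0$. Suppose that $h\in C^\nu(R^m)$ is strongly convex on $K$ and that $\nabla h(K)\subset\Delta$. Then*
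$$h=(1-\theta)g+\theta\varepsilon(q+r),\tag{6}$$
*where $0<\theta<1$, $g\in\mathcal A(K,\Delta)$ and $|r|_\nu<\delta$.*

*Proof.* Let $\mathcal S$ be the closure of $\mathcal A(K,\Delta)$ in $E=C^\nu(\rho Q)$. Multiplication is continuous in $E$ and the inequalities in (c) are strict, so $\mathcal S$ is closed under steps (b) and (c). Polynomials are dense in $E$. Hence Lemma 3 shows that $\varepsilon(q+u)\in\mathcal S$ whenever $|u|_\nu<\delta$. We prove in three steps that $h\in\mathcal S$.

(i) Let $g_0,g_1\in\mathcal S$ and $\lambda>0$. For large $n=3^j$, the function $w=1+\lambda(g_1-g_0)/n$ is positive on $K$. Let $\bar w$ be its maximum there. We have
$$g_0+(n/\lambda)w=g_1+n/\lambda\in\mathcal S.$$
By (c), if $g_0+aw^k\in\mathcal S$ and $0<3\tilde a\,\bar w^{2k}<a$, then $g_0+\tilde aw^{3k}\in\mathcal S$. After $j$ such steps, $g_0+aw^n\in\mathcal S$ whenever $0<a\lambda\bar w^{n-1}<1$. Letting $n\to\infty$, we find that
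$$g_0+ae^{\lambda(g_1-g_0)}\in\mathcal S\qquad\text{if }\ 0<a\lambda e^{\lambda(g_1-g_0)}<1\text{ on }K.$$

This is an Euler step for the equation $dg/ds=e^{\lambda(g_1-g)}$ in $E$. The solution starting at $g_0$ is
$$g(s)=\lambda^{-1}\log(e^{\lambda g_0}+\lambda se^{\lambda g_1}).$$
The right side of the equation is Lipschitz on bounded subsets of $E$. Thus the Euler polygons on $[0,1/\lambda]$ remain bounded and converge in $E$ as the step tends to zero, and for small steps they lie in $\mathcal S$. Hence $g(1/\lambda)\in\mathcal S$. By repetition, $\mathcal S$ contains every function
$$\lambda^{-1}\log\sum_ie^{\lambda\ell_i},\tag{7}$$
where the $\ell_i$ are finitely many affine functions with gradients in $\Delta$.

(ii) Choose a compact convex neighborhood $K_1$ of $K$ on which $h$ is convex and has gradient in $\Delta$. Let $\bar h$ be the supremum of the tangent planes of $h$ at points of $K_1$. Then $\bar h=h$ on $K_1$, and $\bar h$ is a locally uniform limit of functions (7).

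Let $\psi$ be a smooth probability density supported near the origin. Translates of a function (7) have the same form, so its convolution with $\psi$ lies in the closed convex set $\mathcal S$. Convolution turns locally uniform convergence into convergence in $E$. Therefore $\bar h*\psi\in\mathcal S$.

(iii) Suppose that $u\in E$ vanishes on $K$ and that $|u|_\nu<\delta$. Apply (c) with $g_0=\varepsilon q$ and $g_1=\varepsilon(q+u)+\eta$, and let $\eta\downarrow0$. It follows that $\varepsilon q+bu^3\in\mathcal S$ for every $b>0$. The same holds for $-u$. A closed convex set containing a line is invariant under translation along that line. Thus $\mathcal S$ is invariant under addition of any real multiple of $u^3$. By scaling, this is true for every $u\in E$ that vanishes on $K$.

If the support of $\psi$ is small, $u=(h-\bar h)*\psi$ vanishes near $K$. Take a smooth $\chi$ that vanishes on $K$ and equals one on the support of $u$. Then
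$$6u=(u+\chi)^3+(u-\chi)^3-2u^3 .$$
Hence $h*\psi=\bar h*\psi+u\in\mathcal S$. Shrinking the support of $\psi$ gives $h\in\mathcal S$.

For small $\theta>0$, the function $(h-\theta\varepsilon q)/(1-\theta)$ satisfies the same hypotheses as $h$, and so it too lies in $\mathcal S$. Any sufficiently close $g\in\mathcal A(K,\Delta)$ gives (6).

**THEOREM 1.** *Let $h$ be a polynomial that is strongly convex on the compact convex set $K$. Then $h\in\mathcal A(K,\Delta)$ for every open convex set $\Delta$ containing $\nabla h(K)$.*

*Proof.* After rescaling $y$ and subtracting a linear function, we may assume that $K\subset Q$ and $0\in\Delta$. In (6), $r$ is then a polynomial. Lemma 3 gives $\varepsilon(q+r)\in\mathcal A(K,\Delta)$, and step (b) gives $h$.

To pass from polynomials to algebraic functions, we rewrite the defining equations as a fixed point problem with a very small right side.

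**LEMMA 5.** *Let $h$ be algebraic on the compact convex set $B$. There is an integer $n$ with the following property. For each $\eta>0$ there are a polynomial $p$, a number $\omega\in(0,1)$, a map $z:B\to Q_n$ and a polynomial map $\Phi:R^n\times R^m\to R^n$ such that*
$$h(y)=p(y)+\omega z_1(y),\qquad z(y)=\Phi\{z(y),y\}\qquad(y\in B),$$
*and the $C^2$ norms of $h-p$ on $B$ and of $\Phi$ on $Q_n\times B$ are less than $\eta$.*

*Proof.* The Artin–Mazur theorem [3, Theorem 8.4.4] provides a Nash map $X$ from a neighborhood of $B$ to some $R^n$, with $X_1=h$, whose graph is an open subset of a nonsingular real algebraic set. Let $f$ be a vector of generators of the ideal of that set. Then $f\{X(y),y\}=0$, and $J(y)=J_xf\{X(y),y\}$ has rank $n$.

Approximating a smooth left inverse of $J$, choose a polynomial matrix $A(y)$ such that $\{I-A(y)J(y)\}z$ has $C^2$ norm less than $\eta$ on $Q_n\times B$. As $\omega\to0$, the map
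$$z-\omega^{-1}A(y)f\{X(y)+\omega z,y\}\tag{8}$$
converges to $(I-AJ)z$ in that norm. Fix $\omega\in(0,1)$ for which (8) has norm less than $\eta$.

Now take a polynomial map $P$ sufficiently close to $X$ in $C^2(B)$. Define $\Phi$ by writing $P$ for $X$ in (8), and put $p=P_1$ and $z(y)=\{X(y)-P(y)\}/\omega$. These have the stated properties.

**THEOREM 2.** *Let $B\subset R^m$ be compact and convex with nonempty interior. The following conditions on $h:B\to R$ are equivalent.*

(i) *On $B$, $h$ is the output of a cubic Leontief system that is interior on $B$.*

(ii) *$h$ is algebraic on $B$, and its Hessian is positive semidefinite with the same null space at all points of $B$.*

*When they hold, the gradients of the $\ell_i$ may be taken in any open convex set $\Delta$ containing $\nabla h(B)$. The system in* (i) *may be taken acyclic iff $h$ is a polynomial.*

*Proof.* Assume (ii), and let $L$ be the null space. The derivative of $h$ in each direction of $L$ is constant. Thus $h$ is a linear function plus a strongly convex algebraic function of the projection of $y$ on $L^\perp$. Passing to that projection and to the corresponding slice of $\Delta$, we may assume that $L=\{0\}$. If $h$ is a polynomial, Theorem 1 supplies an acyclic system.

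In general, apply Lemma 5 and form the $2n$ polynomials
$$G_j^\pm(z,y)=p(y)+\omega\Phi_1(z,y)\pm2\Phi_j(z,y)+\frac{|z|^2-|\Phi(z,y)|^2}{4n},$$
where $|\cdot|$ is the Euclidean norm. They satisfy
$$G_j^\pm\{z(y),y\}=h(y)\pm2z_j(y).\tag{9}$$
As $\eta\to0$, they tend in $C^2(Q_n\times B)$ to $h(y)+|z|^2/(4n)$. For small $\eta$ they are therefore strongly convex on $Q_n\times B$, with gradients in
$$\Delta_1=\Big\{\alpha:\sum|\alpha_j|<1\Big\}\times\Delta.$$
By Theorem 1, each has a derivation in $\mathcal A(Q_n\times B,\Delta_1)$. Let $D$ bound the lengths of these derivations.

To each member $g$ of each derivation assign an unknown, whose intended value is
$$\tfrac12h(y)+\tfrac12g\{z(y),y\}.$$
By (9), the unknown $X_j^\pm$ assigned to $G_j^\pm$ has intended value $h\pm z_j$. Steps (b) and (c) give equations (1b) and (1c), with $c_i$ and $\tau_i$ halved. The intended values satisfy these equations and the interiority inequalities.

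A member of type (a) has the form $\alpha'z+\ell(y)$, with $\sum|\alpha_j|<1$ and $\nabla\ell\in\Delta$. The function $h+\alpha'z$ is a convex combination of the functions $h\pm z_j$, say with constant coefficients $\pi_j^\pm$. For such a member, introduce an extra unknown $\tilde x_i$ and write
$$\tilde x_i=\ell(y),\qquad x_i=\tfrac12\tilde x_i+\tfrac12\sum_{j,\pm}\pi_j^\pm X_j^\pm .\tag{10}$$
Finally, add the output equation $x_1=\frac12(X_1^++X_1^-)$. The intended values solve the whole system on $B$, with $x_1=h$.

It remains to verify (2). In (10), give $\tilde x_i$ the weight $1$ and $x_i$ the weight $D+2$. Give a member of type (b) or (c) in position $k$ of its derivation the weight $D+2+k$. Give the output the weight $2D+3$. The inequality required in (10) holds because
$$\tfrac12+\tfrac12(2D+2)<D+2,$$
and the others are immediate. The solution is therefore unique, and (i) follows.

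Conversely, assume (i). Near $B$, the solution satisfies polynomial equations with nonsingular Jacobian, so it is algebraic. It is a polynomial if the system is acyclic.

Discard the unknowns that cannot be reached from $x_1$ by following positive coefficients in (1b) and arguments in (1c). Fix $y\in B$. Interiority makes $J_xF$ positive on every such link. Hence the first row $\lambda$ of $(I-J_xF)^{-1}=\sum_k(J_xF)^k$ is positive. Let $\xi\in R^m$ and $d=Jx(y)\xi$. Differentiating the system twice gives
$$\xi'\nabla^2h(y)\xi=\sum_{\text{(1c)}}2\lambda_i\tau_i^{-2}(x_j-x_k)(d_j-d_k)^2\ge0 .$$

If this vanishes, then $d_j=d_k$ in every equation (1c). Together with the once differentiated system, this implies that
$$F(x+sd,\tilde y+s\xi)=F(x,\tilde y)+sd$$
for all $x$, $\tilde y$ and $s$. By uniqueness, $x(\tilde y+s\xi)=x(\tilde y)+sd$. Thus $\xi$ lies in the null space of the Hessian at every point of $B$, which proves (ii).

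## 3. EXAMPLES

Equations (1) are the optimality equations of a dynamic program with $N$ states. In a state of type (1a) the process stops and pays $\ell_i(y)$. In a state of type (1b) it pays $c_i$ and moves with probabilities $p_{ij}$. The right side of (1c) equals
$$\max_{0\le\pi\le1}\big\{\pi x_j+(1-\pi)x_k-\tfrac23\tau_i\pi^{3/2}\big\},$$
so in such a state the controller buys a probability $\pi$ of moving to $j$ rather than $k$. Condition (2) makes the process stop under every policy. Interiority means that the optimal $\pi$ always lies strictly between 0 and 1.

Theorem 2 therefore describes all value functions of such programs with interior optimal controls on $B$. If $h$ also has positive partial derivatives, we may take $\Delta$ to be the positive orthant, and every terminal payment is then increasing in $y$.

Now consider the planning problem of [13, Section 3], with polynomial utilities and structural equations. Let the vector $y$ of all decisions range over $B$. Suppose that the states form a continuous solution of the structural equations near $B$, with nonsingular Jacobian. Total utility is then algebraic in $y$. If its Hessian is negative definite on $B$, its negative is the output of a cubic Leontief system. No sign or curvature assumption on the original equations is required.

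A second application concerns separable programming. The usual auxiliary variables make any polynomial program separable, but they generally destroy convexity. Call a set *cubically representable* if it is a projection of a set defined by finitely many linear inequalities and pairs of constraints $s\ge0$, $t\ge s^3$ on individual variables.

**THEOREM 3.** *The following sets are cubically representable:*

(i) *the epigraph over $B$ of any function satisfying the conditions of Theorem 2;*

(ii) *any compact convex body whose boundary is locally the graph of a strongly convex algebraic function.*

*Proof.* If $x\ge F(x,y)$, iteration of the monotone contraction $F(\cdot,y)$ gives $x\ge x(y)$. Hence
$$h(y)=\min\{x_1:x\ge F(x,y)\}\qquad(y\in B).\tag{11}$$
Also,
$$\sigma(s)=\min\{u^3/3+w:\ u\ge0,\ w\ge0,\ u+w\ge s\}.\tag{12}$$
Thus the epigraph of the output is cubically representable, and over $B$ it is the epigraph of $h$. This is the sense of (i): the constraint $y\in B$ is kept as given. When $B$ is a polytope, that constraint is itself linear.

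For (ii), let $K$ be the body. Near a boundary point choose coordinates $(y,t)$ in which the point is the origin and $K\subset\{t\ge0\}$. Over a small cube $B$ centered at $0$, the lower boundary of $K$ is the graph of a strongly convex algebraic function $h$, with $h(0)=0$ and $\nabla h(0)=0$. By (i), the convex set
$$Z=\Big\{(y,t):t\ge h(\tilde y)+\eta\sum|y_i-\tilde y_i|\ \text{ for some }\tilde y\in B\Big\}$$
is cubically representable for each $\eta>0$.

At points of $K$ with $y\notin B$, the coordinate $t$ is bounded away from zero. So $K\subset Z$ for small $\eta$: take $\tilde y=y$ if $y\in B$, and $\tilde y=0$ otherwise. Near the origin all partial derivatives of $h$ are less than $\eta$ in absolute value, and there the boundaries of $Z$ and $K$ agree.

By compactness, finitely many such sets account for the whole boundary of $K$. Their intersection is convex, contains $K$, and has no boundary point of $K$ in its interior. It therefore equals $K$.

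Since $s\ge0$, $t\ge s^3$ can be expressed with second-order cones, part (ii) contains [11, Theorem 1.2]. The next result shows that convex quadratic constraints are not enough.

**THEOREM 4.** *Let $G_1,\dots,G_r$ be polynomials that are convex on the whole space. Suppose that on an open interval of values of the scalar $y$, the minimum*
$$\min\{t:G_k(x,t,y)\le0,\ k=1,\dots,r\}$$
*is attained and agrees with a polynomial $h(y)$. Then $h$ is bounded below on all of $R$ by an affine function. In particular, $h$ is not $y^3$.*

*Proof.* Write $p=(x,t,y)$. Work in the affine hull of the feasible set, and discard the $G_k$ that vanish identically there. The others are negative at interior feasible points, since a convex polynomial with a local maximum is constant. Thus Slater's condition holds.

For $y_0$ in the interval, the affine function $t-h(y_0)-h'(y_0)(y-y_0)$ is nonnegative on the feasible set and vanishes at a minimizer $p(y_0)$. Let $\lambda_k(y_0)\ge0$ be Kuhn–Tucker multipliers for minimizing this affine function over the feasible set. Choose $p$ and $\lambda$ semialgebraically. Shrink the interval so that $p$ is analytic and $I=\{k:\lambda_k>0\}$ is constant.

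The constraints in $I$ are then active along the entire curve $p$. Stationarity gives
$$h(y)-h(y_0)-h'(y_0)(y-y_0)=\sum_{k\in I}\lambda_k(y_0)D_k\{p(y),p(y_0)\},\tag{13}$$
where
$$D_k(p,p_0)=G_k(p)-G_k(p_0)-\nabla G_k(p_0)'(p-p_0)\ge0.$$

A convex polynomial that is affine on a segment is affine on the line through it. It is then affine, with the same slope, on all parallel lines [10, Theorem 8.8]. Let $L$ be the space of such directions common to the $G_k$ with $k\in I$. The $D_k$, $k\in I$, depend only on the classes of their arguments modulo $L$, and they vanish simultaneously only when these classes agree.

Let $u(y)$ be the class of $p(y)$, and let $\Gamma$ be the complex Zariski closure of the arc $\{(y,u(y))\}$. This is an irreducible curve defined over the reals. All but finitely many fibers of its projection to the $y$ axis have the same number $e$ of points.

For fixed $y_0$, (13) is a polynomial identity in $(y,u)$, so it holds on $\Gamma$. Its left side vanishes at $y=y_0$. Hence $(y_0,u(y_0))$ is the only real point of $\Gamma$ above $y_0$. Nonreal points occur in conjugate pairs, so $e$ is odd.

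It follows that $\Gamma$ has a real point above all but finitely many real $y$. At such a point the right side of (13) is nonnegative. Therefore $h$ lies above its tangent at $y_0$ on all of $R$.

Suppose that the cube in $\sigma$ is replaced by a square or any other even power, with the corresponding linear continuation. Then (11) and the analogue of (12) give a program covered by Theorem 4. No such system, interior or not, has output $y^3$ on an interval. Thus three is the least integer exponent for which the converse holds.

Our last application is to functions that need not be algebraic.

**THEOREM 5.** *Let $\nu=\nu(m)$ be the integer of Lemma 3, and let $s>\nu$ be an integer. Suppose that $h\in C^s(R^m)$ is strongly convex on the compact convex set $B$. Then there are acyclic cubic Leontief systems with at most $N$ equations whose outputs approximate $h$ uniformly on $B$ with error $O(N^{-s/m})$.*

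*Proof.* Rescale so that $B\subset Q$, and apply Lemma 4 with $\Delta=R^m$. The function $r$ in (6) is of class $C^s$. By the simultaneous approximation theorem [2], there are polynomials $P_d$ of degree at most $d$ whose distance from $r$ in $C^j(\rho Q)$ is $O(d^{j-s})$ for $0\le j\le\nu$. In particular, $|P_d|_\nu<\delta$ for large $d$.

Since $g$ is fixed, Lemma 3 gives $(1-\theta)g+\theta\varepsilon(q+P_d)$ a derivation of length $O(d^m)$. This polynomial differs from $h$ on $B$ by $O(d^{-s})$.

This is the usual rate for unrestricted polynomial approximation with $N$ coefficients. Here the approximants are convex on all of $R^m$ by their form.

## 4. REMARKS

Lemma 2 is an Archimedean property. Its use to turn approximation into exact representation is in the tradition of Krivine [8]. Uniform approximation of convex functions by the functions (7) is well known; see [4]. Lehrer, Solan and Solan [9] characterized the value functions of Markov decision processes with finitely many actions as functions of the discount factor. Theorem 2 answers a question of the same kind for dependence on the terminal payments, in the model of Section 3.

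Only one inversion is used in Theorem 2. Every cycle of the system passes through an equation (10), which stops the process with probability one half. By the last assertion of the theorem, an interior system cannot dispense with inversion unless $h$ is a polynomial.

We have not bounded the number of equations in Theorem 2 in terms of the equations defining $h$. Nor have we described the outputs of systems that are not interior, or treated odd exponents greater than three. Some restriction on the domain is unavoidable, since every output is Lipschitz on $R^m$.
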